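\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def \R{{\mathbb R}}
\def \remark{\vskip 5pt\par\noindent{\bf Remark.}\hskip 5pt}
\def \proof{\vskip 10pt \par\noindent{\it Proof.} \hskip 2pt}
\def \proofof#1{\vskip 10pt \par\noindent{\it Proof of #1.} \hskip 2pt}
\def \qed{\hfill $\Box$ \vskip 5pt}
\def \aed{\hfill $\Diamond$ \vskip 5pt}
\def \ve{\varepsilon}
\def \tr{\mathop{\rm tr}}
\begin{document}

\title{Goodness of fit test for small diffusions\\ by optimally chosen observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study goodness of fit tests for the drift of a multidimensional
diffusion with noise level $\ve$, when the path can be observed only $n$
times and the statistician chooses the times. The null hypothesis may be
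composite and the diffusion coefficient is unknown. For H\"older drifts of
order $\beta\geq1$, we prove that the minimax $L^2$ separation rate over
all tests and all sequential sampling schemes is
\[
\max\{\ve^{4\beta/(4\beta+1)},\ (\ve^2/\sqrt n)^{\beta/(2\beta+1)},\
n^{-\beta-1/2}\}.
\]
It is attained by an asymptotically distribution free test which observes
short bursts at random times. The best rate for fixed times is
$\max\{\ve^{4\beta/(4\beta+1)},n^{-\beta}\}$, which is polynomially worse
when observations are scarce. In the intermediate regime, not knowing
$\beta$ costs a factor $\log n\log\log n$ in the number of observations if
the times are drawn in advance, and a factor $\log n$ if they are chosen
sequentially. Both orders are exact.
\end{abstract}

\section{Introduction}

Differential equations perturbed by a small noise are standard models for
epidemics, reaction networks and growth. In these applications measurements
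are costly, and the experimenter often decides when to take them. Anyone
checking such a model therefore faces two questions. How small an error in
the drift can be detected from $n$ measurements? And when should they be
made? This paper answers both.

Let $X$ solve the $d$-dimensional stochastic differential equation
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tS(X_s)ds+\ve\int_0^t\sigma(X_s)dW_s,\quad t\in[0,1],
\end{equation}
where $x_0$ is known, $W$ is a $d$-dimensional Wiener process and the matrix
function $\sigma$ is an unknown nuisance. We test
$H_0:S\in\{S_\theta;\theta\in\Theta\}$ as $\ve\downarrow0$.

For a continuous record with known $\sigma$, asymptotically distribution
free tests were given by Dachian and Kutoyants \cite{DK} and Kutoyants
\cite{K09} for a simple hypothesis, and by Kutoyants \cite{K15} and Ben
Abdeddaiem \cite{BA} for a composite one. The paper \cite{K09} also
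describes a minimax test, modelled on the theory for Gaussian white noise,
where the separation rate is Ingster's $\ve^{4\beta/(4\beta+1)}$; see
\cite{IS}. Our starting point is the work of Negri and Nishiyama \cite{NN}.
For $d=1$, a simple hypothesis and unknown $\sigma$, they built a
distribution free test from discrete data which is consistent against fixed
alternatives. They require a mesh $o(\ve^2)$, hence $n\gg\ve^{-2}$
observations. Parametric tests from discrete data are treated by Kawai and
Uchida \cite{KU}. In all these works the observation times are given. Here
they are part of the procedure.

\vskip 5pt\par\noindent
{\bf Sampling Schemes.}
Let $U$ be a random element independent of $W$. A {\em sequential} scheme
observes $X_{\tau_1},\ldots,X_{\tau_n}$, where $\tau_i\in[0,1]$ is a
measurable function of $(U,X_{\tau_1},\ldots,X_{\tau_{i-1}})$. The $\tau_i$
need not increase, so going back to a stored specimen is allowed. The scheme
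is {\em randomized} if the $\tau_i$ depend on $U$ only, and {\em fixed} if
they are constants. A test is a $[0,1]$-valued function of $U$ and the
observations. We let $n=n(\ve)\to\infty$ at an arbitrary speed.
\aed

We prove that, for drifts of smoothness $\beta\geq1$, the minimax separation
rate over sequential schemes is
\begin{equation}\label{rate}
r_\beta(\ve,n)=\max\Bigl\{\ve^{\frac{4\beta}{4\beta+1}},\
\Bigl(\frac{\ve^2}{\sqrt n}\Bigr)^{\frac{\beta}{2\beta+1}},\
n^{-\beta-\frac12}\Bigr\},
\end{equation}
that a randomized scheme attains it, and that the minimax rate over fixed
schemes is
\[
\bar r_\beta(\ve,n)=\max\{\ve^{\frac{4\beta}{4\beta+1}},\ n^{-\beta}\}.
\]
For Lipschitz drifts, the case considered in \cite{NN}, the rates are as
follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $n\leq\ve^{-1/2}$ & $\ve^{-1/2}\leq n\leq\ve^{-4/5}$ & $n\geq\ve^{-4/5}$\\
\hline
best fixed scheme & $n^{-1}$ & $n^{-1}$ & $\ve^{4/5}$\\
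best of all schemes & $n^{-3/2}$ & $\ve^{2/3}n^{-1/6}$ & $\ve^{4/5}$
\end{tabular}
\end{center}
Randomness alone is not enough. We show that independent uniform times also
lose a power of $\ve$ inside the middle regime. The optimal scheme groups
its observations in triples, whose width in that regime is far below $1/n$.

The origin of (\ref{rate}) is simple to describe. An error of size
$\ell^\beta$ in the drift can oscillate on time cells of length $\ell$, with
signal to noise ratio $\mu=\ell^{\beta+1/2}/\ve$ per cell. At most
$\min\{n,1/\ell\}$ cells can be inspected, and each yields information of
order $\mu^4$. This gives the first two terms. The third comes from a single
bump which the observations miss. The main step in the lower bounds is an
inequality (Lemma \ref{information}) which controls the information gathered
by any sequential scheme through the lengths of its gaps.

Several ideas come from earlier work. That random sampling removes aliasing
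goes back to Shapiro and Silverman \cite{SS}. The order $n^{-\beta-1/2}$ is
Bakhvalov's rate for Monte Carlo integration without noise; see \cite{No}.
DeVore et al.\ \cite{DV} obtained estimation rates in regression which
connect the noisy and the noiseless cases. Residuals based on the flow
of the limit equation appear in Gloter and S\o rensen \cite{GS}, and
self-normalized sums of products of neighbouring residuals in Zheng
\cite{Zh}. Priors with random signs are Ingster's device \cite{IS}, and the
$\log\log$ price of adaptation in white noise is due to Spokoiny \cite{Sp}.
To our knowledge the rate (\ref{rate}), its middle regime and the
logarithmic price of adaptation there are new, even for a sampled Wiener
process with a deterministic trend.

Section 2 sets out the conditions. Section 3 defines the test and finds its
null distribution, and Section 4 gives its separation rate. The matching
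lower bounds are in Section 5, and unknown smoothness is the subject of
Section 6. The longer proofs are collected in Section 7, and two elementary
lemmas in the Appendix.

\section{Preliminaries}

Let $\beta\geq1$ and let $k$ be the largest integer strictly below $\beta$.
Put
\[
\|g\|_{(\beta)}=\sum_{j=0}^k\sup_x|D^jg(x)|
+\sup_{x\neq y}\frac{|D^kg(x)-D^kg(y)|}{|x-y|^{\beta-k}},
\]
and ${\cal H}(\beta,L)=\{S:\R^d\to\R^d;\ \|S\|_{(\beta)}\leq L\}$. Thus
$\|\cdot\|_{(1)}$ is the bounded Lipschitz norm. We write $\phi^S_t$ for the
flow of $\dot x=S(x)$ and $x^S_t=\phi^S_t(x_0)$. When $S=S_\theta$ we write
$\phi^\theta_t$ and $x^\theta_t$. Fix a constant $L'\geq d$.

\vskip 5pt\par\noindent
{\bf A1.} $S\in{\cal H}(\beta,L)$ and $\|\sigma\|_{(1)}\leq L'$.
\vskip 5pt\par\noindent
{\bf A2.} $\Theta$ is a compact convex subset of a Euclidean space, each
$S_\theta$ is in ${\cal H}(\beta,L)$, and there are times $s_1,\ldots,s_q$
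such that for all $\theta,\theta'\in\Theta$
\[
\|S_\theta-S_{\theta'}\|_{(1)}\leq L'|\theta-\theta'|,\qquad
|\theta-\theta'|\leq L'\max_{j\leq q}|x^\theta_{s_j}-x^{\theta'}_{s_j}|.
\]
\par\noindent
{\bf A3.} When $S=S_\theta$, we have
$\int_0^1\tr(\sigma\sigma^\top)(x^\theta_t)dt\geq1/L'$.
\aed

These conditions are in force throughout. The matrix $\sigma$ may be
singular. Condition {\bf A2} is trivial for a simple hypothesis in
${\cal H}(\beta,L)$. For a smooth family, its last inequality follows from
the usual assumptions that $\theta\mapsto x^\theta$ is injective and that no
directional derivative $\partial_vS_\theta$ vanishes along $x^\theta$.
Indeed, take a dense sequence $(s_j)$ and suppose that the inequality fails
with $L'=q$ for every large $q$, at a pair $\theta_q\neq\theta_q'$. Along a
subsequence both converge, to the same limit by injectivity, and the
direction of $\theta_q-\theta_q'$ converges to some $v$. Then
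$\partial_vx^\theta\equiv0$, so $\partial_vS_\theta(x^\theta)\equiv0$.

The distance from the null hypothesis and the set of alternatives are
\[
\Delta(S)=\inf_{\theta\in\Theta}
\Bigl(\int_0^1|S(x^S_t)-S_\theta(x^S_t)|^2dt\Bigr)^{1/2},\qquad
{\cal S}(\beta,\rho)=\{S\in{\cal H}(\beta,L);\ \Delta(S)\geq\rho\}.
\]
For a simple hypothesis, $\Delta(S)>0$ is exactly the condition which
defines the alternatives in \cite{NN}.

By {\bf A2} the map $(x^\theta_{s_1},\ldots,x^\theta_{s_q})\mapsto\theta$ is
Lipschitz. Extend each of its coordinates to a Lipschitz function on
$\R^{dq}$ and project onto $\Theta$. Call the result $\Gamma$, and set
\[
\widehat\theta=\Gamma(X_{s_1},\ldots,X_{s_q}),\qquad
\theta_S=\Gamma(x^S_{s_1},\ldots,x^S_{s_q}).
\]
Note that $\theta_S=\theta$ when $S=S_\theta$.

We assume $\ve\leq1$. The letter $C$ denotes constants which depend only on
$d,\beta,L,L'$ and the null family. They can be taken the same for all
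$\beta$ in a bounded interval. The norms $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ refer to functions of time, and $\lfloor x\rfloor_2$ is
the largest power of two not exceeding $x$.

\section{Asymptotically distribution free test}

Let $m\leq K$ be powers of two and put $\delta=1/(2K)$. Divide $[0,1)$ into
$K$ half-open cells of equal length. For $i=1,\ldots,m$, independently of
each other and of $W$, choose uniformly one of the cells contained in
$[(i-1)/m,i/m)$, and let $t_i$ be its left end. The {\em burst scheme}
${\cal B}(K,m)$ observes $X$ at
\[
t_i,\quad t_i+\delta,\quad t_i+2\delta\qquad(i=1,\ldots,m)
\]
and at $s_1,\ldots,s_q$. It takes at most $3m+q$ observations, and it is a
fixed scheme when $m=K$. With $t_i^-=t_i$ and $t_i^+=t_i+\delta$, define
\[
R_i^\pm=\frac{X_{t_i^\pm+\delta}-\phi^{\widehat\theta}_\delta(X_{t_i^\pm})}
{\ve\sqrt\delta},\qquad
\xi_i=\langle R_i^-,R_i^+\rangle,\qquad
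Z_{K,m}=\frac{\sum_{i=1}^m\xi_i}{(\sum_{i=1}^m\xi_i^2)^{1/2}},
\]
where $0/0=0$. The factor $\ve\sqrt\delta$ cancels in $Z_{K,m}$, so the
statistic involves neither $\ve$ nor $\sigma$.

\begin{lemma}\label{null}
Under $H_0$, conditionally on $t_1,\ldots,t_m$, there are independent
symmetric variables $\zeta_i$ with $E\zeta_i^4\leq C$ and a number
$v\geq1/C$ such that each of
\[
\frac1{\sqrt m}\sum_i(\xi_i-\zeta_i),\qquad
\frac1m\sum_i\xi_i^2-v,\qquad \frac1m\sum_i\zeta_i^2-v
\]
has second moment at most $C(\ve^2+m^{-1})$.
\end{lemma}

\begin{theorem}\label{ADF}
Under $H_0$, if $\ve\to0$ and $m\to\infty$, then $Z_{K,m}$ converges in
distribution to $N(0,1)$, uniformly in $\theta$, $\sigma$ and $K\geq m$.
Moreover, for all $z\geq1$,
\begin{equation}\label{tail}
P(Z_{K,m}>4z)\leq e^{-z^2/2}+C(\ve^2+m^{-1}).
\end{equation}
\end{theorem}

\proof
The convergence follows from Lemma \ref{null} and Lyapunov's theorem.
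Outside an event of probability $C(\ve^2+m^{-1})$, the first variable in the
lemma is at most $\sqrt v$, and the other two are at most $v/2$ in modulus.
As in Efron \cite{Ef}, Hoeffding's inequality applied to the signs of the
$\zeta_i$ gives $\sum\zeta_i\leq z(\sum\zeta_i^2)^{1/2}$ outside an event of
probability $e^{-z^2/2}$. Outside both events,
$Z_{K,m}\leq2z+\sqrt2\leq4z$.
\qed

No relation between $\ve$ and the number of observations is needed.

\section{Separation rate of the test}

The power is controlled by the following non-asymptotic bound. Its first
term accounts for the choice of the cells, and its second for the noise.

\begin{lemma}\label{power}
There is a constant $C$ such that, if $\Delta=\Delta(S)\geq CK^{-\beta}$ and
$z\geq1$, then
\[
P(Z_{K,m}\leq z)\leq C\biggl\{\frac{z^2}{m\Delta^{2/(2\beta+1)}}
+\Bigl(\frac{z\ve^2K}{\sqrt m\,\Delta^2}\Bigr)^{1/2}\biggr\}.
\]
\end{lemma}

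Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$.

\begin{theorem}\label{upper}
Let $\alpha,\eta\in(0,1)$, and make one of the following choices.
\begin{itemize}
\item[(a)] $r=r_\beta(\ve,n)$, $K=\lfloor r^{-1/\beta}\rfloor_2$ and
$m=\lfloor\min\{K,n/4\}\rfloor_2$.
\item[(b)] $r=\bar r_\beta(\ve,n)$ and
$K=m=\lfloor r^{-1/\beta}/4\rfloor_2$, so that the scheme is fixed.
\end{itemize}
For small $\ve$, the test which rejects when $Z_{K,m}>z_\alpha$ takes at
most $n$ observations. Its size tends to $\alpha$. There is a constant $M$
such that its power is at least $1-\eta$ for all $S\in{\cal S}(\beta,Mr)$
and all $\sigma$ satisfying {\bf A1}.
\end{theorem}

\proof
In both cases $m\leq n/4$ and $m\to\infty$, which gives the first two
claims. In case (a), the definition of $r$ says that
\[
\ve^2\leq r^{2+1/(2\beta)},\qquad \ve^2n^{-1/2}\leq r^{2+1/\beta},\qquad
n^{-1}\leq r^{2/(2\beta+1)}.
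\]
Also $K^{-1}\leq Cr^{1/\beta}\leq Cr^{2/(2\beta+1)}$. Hence
\[
K^{-\beta}\leq Cr,\qquad m^{-1}\leq Cr^{2/(2\beta+1)},\qquad
\ve^2Km^{-1/2}\leq Cr^2.
\]
In case (b) the same three bounds follow from $m=K$ and
$\ve^2\leq r^{2+1/(2\beta)}$. Take $z=\max\{1,z_\alpha\}$ and $M$ large.
Lemma \ref{power} bounds the error of the second kind by
$C(z^2M^{-2/(2\beta+1)}+z^{1/2}M^{-1})$.
\qed

\section{Optimality among all sampling schemes}

The lower bounds hold even when the parameter under $H_0$ is known and
$\sigma$ is known to be the identity matrix. We take this $\sigma$ in all
lower bounds and write $P_S$ for the law of $X$. We need the null trajectory
to move.

\vskip 5pt\par\noindent
{\bf A4.} For some $\theta_0$, the drift $S_0=S_{\theta_0}$ has
$\|S_0\|_{(\beta)}<L$, and its trajectory $x^0=x^{\theta_0}$ is injective on
$[0,1]$.
\aed

When $d=1$, injectivity just means $S_0(x_0)\neq0$. For a class of schemes
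with $n$ observations and a set ${\cal A}$ of drifts, put
\[
{\cal R}({\cal A})=\inf\Bigl\{E_{S_0}\varphi
+\sup_{S\in{\cal A}}E_S(1-\varphi)\Bigr\},
\]
where the infimum is over all schemes in the class and all tests $\varphi$.

The first lemma reduces the problem to a Gaussian one on a short interval
$[0,a]$. For a path $y$, let $Q_y$ be the law of the process which equals
$y_t+\ve W_t$ on $[0,a]$ and then solves $dX=S_0(X)dt+\ve dW$.

\begin{lemma}\label{embedding}
Assume {\bf A4} and let $a>0$ be small enough. To each $f:\R\to\R^d$ which
vanishes outside $[0,a]$ and has $\|f\|_{(\beta)}\leq a$, one can associate
$S_f\in{\cal H}(\beta,L)$, equal to $S_0$ when $f=0$, with the following
properties. Here $x^f$ is the trajectory of $S_f$, and $C$ does not depend
on $a$.
\begin{itemize}
\item[(i)] $S_f(x^0_t)=S_0(x^0_t)+f(t)$ for $t\in[0,1]$.
\item[(ii)] $\|f\|_2\leq C\{\Delta(S_f)+\|x^f-x^0\|_\infty\}$.
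\item[(iii)] Let $\bar x$ be a continuous path with
$\|\bar x-x^f\|_\infty\leq\ve$ and $\bar x=x^0$ on $[a,1]$, and let
$y_t=x_0+\int_0^tS_f(\bar x_s)ds$. Then $P_{S_f}$ and $Q_y$ are within
$C\sqrt a$ in total variation.
\end{itemize}
\end{lemma}

By Daubechies \cite{Da} there are functions $\psi^*$ of any prescribed
finite smoothness, with zero integral and support in $[0,N]$ for some
integer $N$, such that the $2^{j/2}\psi^*(2^jt-i)$, $i,j\in{\mathbb Z}$, are
orthonormal. Fix one which is smoother than every $\beta$ under
consideration, and let $\psi(t)=\sqrt N\psi^*(Nt)$. For $I=[u,u+\ell]$ put
$\psi_I(t)=\ell^{-1/2}\psi((t-u)/\ell)$. This function is supported in $I$
and has zero integral. Let ${\cal I}_j$ be the division of $[0,a]$ into
$2^j$ cells of length $a2^{-j}$. The $\psi_I$ with $I\in\bigcup_j{\cal I}_j$
are orthonormal, being a rescaled subfamily of the wavelets.

\begin{lemma}\label{information}
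Let $\ell=a2^{-j}$ and $\mu>0$. Under ${\mathbb P}_0$ let $Y$ be a real
Wiener process on $[0,a]$. Under ${\mathbb P}_j$ let $Y$ have in addition
the drift $\mu\sum_{I\in{\cal I}_j}\omega_I\psi_I(t)$, where the $\omega_I$
are independent random signs. Observe $Y$ by any sequential scheme whose
first time is $a$. Let $g_1,g_2,\ldots$ be the lengths of the gaps into
which the observation times divide $[0,a]$. Then the Kullback--Leibler
divergence between the laws of the data satisfies
\[
{\rm KL}({\mathbb P}_0,{\mathbb P}_j)\leq
C\mu^4\,{\mathbb E}_0\sum_kH(g_k/\ell),\qquad H(u)=\min\{u,u^{-2}\}.
\]
\end{lemma}

So a gap is informative only about oscillations on a scale comparable to its
own length.

\begin{theorem}\label{lower}
Assume {\bf A4}. For every $\eta>0$ there is $c_*>0$ such that
\[
\liminf_{\ve\to0}{\cal R}({\cal S}(\beta,c_*\rho))\geq1-\eta
\]
in each of the following cases:
\begin{itemize}
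\item[(a)] all sequential schemes, with $\rho=r_\beta(\ve,n)$;
\item[(b)] all fixed schemes, with $\rho=\bar r_\beta(\ve,n)$;
\item[(c)] $n$ independent uniform times, with
$\rho=(\ve^2/n)^{2\beta/(4\beta+3)}$.
\end{itemize}
\end{theorem}

Theorems \ref{upper} and \ref{lower} together give our main result.

\begin{corollary}
Under {\bf A1}--{\bf A4}, the minimax separation rate is $r_\beta(\ve,n)$
for sequential schemes and for randomized schemes. It is
$\bar r_\beta(\ve,n)$ for fixed schemes.
\end{corollary}

The middle term of (\ref{rate}) is the largest when
\begin{equation}\label{middle}
\ve^{-4\beta/(4\beta^2+3\beta+1)}\leq n\leq\ve^{-4/(4\beta+1)}.
\end{equation}
The upper end of this range is the order of the number of observations which
is necessary and sufficient to reach Ingster's rate. If $n\asymp\ve^{-\nu}$
with $0<\nu<4/(4\beta+1)$, then every fixed scheme loses a power of $\ve$.
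If moreover (\ref{middle}) holds, then by (c) so do independent uniform
times.

\section{Adaptation to unknown smoothness}

In this section we assume $\log n\asymp\log(1/\ve)$. The best width of a
burst depends on $\beta$. When $\beta$ is unknown, the observations
themselves must be shared among the possible widths. Let ${\cal K}$ be the
set of powers of two in $[\log^2n,n^{3/2}]$, and let
$J=|{\cal K}|\asymp\log n$. The following procedures use none of
$\beta,L,\ve,\sigma$.

\vskip 5pt\par\noindent
{\bf Randomized procedure.} For each $K\in{\cal K}$, run ${\cal B}(K,m)$
with $m=\lfloor\min\{K,n/(4J)\}\rfloor_2$. Reject if
$Z_{K,m}>8\sqrt{\log\log n}$ for some $K$.

\vskip 5pt\par\noindent
{\bf Sequential procedure.} Initially every $K\in{\cal K}$ is active. At
stage $k=1,\ldots,\lceil\log\log n\rceil$, run ${\cal B}(K,m)$ for each
active $K$, with
\[
m=\lfloor\min\{K,\ \alpha nk^6/(150J)\}\rfloor_2,
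\]
and discard $K$ if $Z_{K,m}\leq8\sqrt k$. Reject if some $K$ survives all
stages. Also stop and reject if an $(n+1)$-th observation is called for.
\aed

Discarding candidates in stages is familiar from adaptive sensing
\cite{HCN}. Put
\[
\lambda_n=\left\{\begin{array}{ll}
\log n\,\log\log n&\mbox{in the randomized case},\\
\log n&\mbox{in the sequential case},
\end{array}\right.
\]
\[
\rho_{1,\beta}=\bigl(\ve^2\sqrt{\log\log n}\bigr)^{\frac{2\beta}{4\beta+1}},
\qquad
\rho_{2,\beta}=\bigl(\ve^2\sqrt{\lambda_n/n}\bigr)^{\frac{\beta}{2\beta+1}},
\]
and $\tilde r_\beta=\max\{\rho_{1,\beta},\rho_{2,\beta},
(\lambda_n/n)^{\beta+1/2}\}$.

\begin{theorem}\label{adaptive upper}
Both procedures have size at most $\alpha+o(1)$. For every $\eta>0$ and
every $\beta\geq1$ and $L$ for which {\bf A2} holds, there is $M$ such that,
for small $\ve$, their power is at least $1-\eta$ on
${\cal S}(\beta,M\tilde r_\beta)$.
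\end{theorem}

\begin{theorem}\label{adaptive lower}
Let $1\leq\beta_1<\beta_2$. Assume {\bf A2} and {\bf A4} for all
$\beta\in[\beta_1,\beta_2]$, with the same $\theta_0$ and
$\sup_\beta\|S_0\|_{(\beta)}<L$. Consider all randomized schemes, or all
sequential schemes, with the corresponding $\lambda_n$. For every $\eta>0$
there is $c_*>0$ such that
\[
\liminf_{\ve\to0}{\cal R}\Bigl(\bigcup_{\beta\in[\beta_1,\beta_2]}
{\cal S}(\beta,c_*\rho_{i,\beta})\Bigr)\geq1-\eta,\qquad i=1,2.
\]
\end{theorem}

Thus the price of adaptation is Spokoiny's factor when observations are
plentiful. Inside the range (\ref{middle}) it is the division of $n$ by
$\lambda_n$. Our sequential procedure returns to earlier times. For
sequential schemes with increasing times, the two theorems only place the
factor between $\log n$ and $\log n\log\log n$.

\remark
Strictly inside the third regime there is no price. Let $n\asymp\ve^{-\nu}$
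with $\nu<4\beta/(4\beta^2+3\beta+1)$ for all $\beta\in[\beta_1,\beta_2]$.
By Lemma \ref{power}, a burst scheme with $m\asymp n$ and $K\asymp n^u$
attains the rate $n^{-\beta-1/2}$ whenever
$1+1/(2\beta)<u<2/\nu-2\beta-1/2$. This interval is nonempty. By
compactness, finitely many values of $u$ serve all $\beta$, and it suffices
to divide the observations and the level equally among them.

\section{Proofs}

We write $O_*(b)$ for a random variable whose $L^p$ norm, conditionally on
$t_1,\ldots,t_m$, is at most $C_pb$ for every $p<\infty$. By Lemma
\ref{flow}(iii) and the Lipschitz property of $\Gamma$,
\[
\|X-x^S\|_\infty=O_*(\ve),\qquad \widehat\theta-\theta_S=O_*(\ve).
\]
For $t=t_i^\pm$, split the numerator of $R_i^\pm$ as
\begin{equation}\label{split}
[X_{t+\delta}-\phi^S_\delta(X_t)]
+[\phi^S_\delta-\phi^{\theta_S}_\delta](X_t)
+[\phi^{\theta_S}_\delta-\phi^{\widehat\theta}_\delta](X_t).
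\end{equation}
By Lemma \ref{flow}, the first term is
$\ve\int_t^{t+\delta}\sigma(X_s)dW_s+O_*(\ve\delta^{3/2})$. The second
changes by $O_*(\ve\delta)$ when $X_t$ is replaced by $x^S_t$, and the third
is $O_*(\ve\delta)$. Therefore
\begin{equation}\label{decomposition}
R_i^\pm=b_i^\pm+N_i^\pm+e_i^\pm,\qquad e_i^\pm=O_*(\sqrt\delta),
\end{equation}
where
\[
b_i^\pm=\frac{[\phi^S_\delta-\phi^{\theta_S}_\delta](x^S_{t_i^\pm})}
{\ve\sqrt\delta},\qquad
N_i^\pm=\frac1{\sqrt\delta}\int_{t_i^\pm}^{t_i^\pm+\delta}\sigma(X_s)dW_s.
\]
Given the $t_i$, the $b_i^\pm$ are deterministic, and
$N_1^-,N_1^+,N_2^-,\ldots$ are martingale differences of order $O_*(1)$. We
shall often use $m\delta\leq1$.

\proofof{Lemma \ref{null}}
Here $S=S_\theta$, so $b_i^\pm=0$. The random function
$h(t)=\ve^{-1}(S_\theta-S_{\widehat\theta})(x^\theta_t)$ has
$\|h\|_{(1)}=O_*(1)$ by {\bf A2}. By Lemma \ref{flow}(ii) and {\bf A2}, the
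third term of (\ref{split}) equals
$\ve\delta h(t_i)+O_*(\ve\delta(\delta+\ve))$. Thus
$e_i^\pm=\sqrt\delta\,h(t_i)+O_*(\delta+\ve\sqrt\delta)$, and
\[
\sum_i\xi_i=\sum_i\langle N_i^-,N_i^+\rangle
+\sqrt\delta\sum_i\langle h(t_i),N_i^-+N_i^+\rangle+O_*(1+\ve\sqrt m).
\]
The function $h$ is not adapted, so we sum by parts. Together with
Burkholder's inequality, this bounds the middle term by
\[
\sqrt\delta\,\|h\|_{(1)}\max_{k\leq m}
\Bigl|\sum_{i\leq k}(N_i^-+N_i^+)\Bigr|=O_*(\sqrt{m\delta})=O_*(1).
\]

Define $G_i^\pm$ like $N_i^\pm$, with $x^\theta_s$ in place of $X_s$, and
put $\zeta_i=\langle G_i^-,G_i^+\rangle$. The $G_i^\pm$ are independent
centred Gaussian vectors. So the $\zeta_i$ are independent and symmetric,
with bounded fourth moments. Since $N_i^\pm-G_i^\pm=O_*(\ve)$, the variables
$\langle N_i^-,N_i^+\rangle-\zeta_i$ are martingale differences of order
$O_*(\ve)$. Their sum is $O_*(\ve\sqrt m)$, and the first bound follows.

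The covariance of $G_i^\pm$ is
$\sigma\sigma^\top(x^\theta_{t_i})+O(\delta)$, and there is one $t_i$ in
each interval $[(i-1)/m,i/m)$. Hence $m^{-1}\sum E\zeta_i^2=v+O(1/m)$, where
\[
v=\int_0^1\tr\{(\sigma\sigma^\top)^2\}(x^\theta_t)dt\geq\frac1{d\,L'^2}
\]
by {\bf A3} and the Cauchy--Schwarz inequality. Independence now gives the
third bound. Finally $\xi_i-\zeta_i=O_*(\ve+\sqrt\delta)$, so
$\xi_i^2-\zeta_i^2=O_*(\ve+m^{-1/2})$, which gives the second.
\qed

\proofof{Lemma \ref{power}}
Let $f(t)=(S-S_{\theta_S})(x^S_t)$ and $D=\|f\|_2\geq\Delta$. The chain rule
gives $\|f\|_{(\beta)}\leq C$, so Lemma \ref{interpolation} applies to $f$.
Put
\[
\kappa=\frac{\sqrt\delta}{\ve},\qquad B=\kappa^2mD^2,\qquad
\gamma_1=\frac1{mD^{2/(2\beta+1)}},\qquad
\gamma_2=\frac{\sqrt m}B=\frac{2\ve^2K}{\sqrt m\,D^2}.
\]
It suffices to prove the bound $C(z^2\gamma_1+\sqrt{z\gamma_2})$, and we may
suppose that $z\gamma_2\leq1$. Expectations below include the choice of the
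cells.

We can write $b_i^\pm=\kappa f^\pm(t_i)$, where $f^-$ and $f^+$ are
deterministic functions which are constant on each cell. By Lemma
\ref{flow}(ii), the value of $f^\pm$ on a cell $I$ differs from the mean of
$f$ over one half of $I$ by at most $C\int_I|f|$. So
$\|f^\pm\|_\infty\leq C\|f\|_\infty$, and
$|f^\pm-f|\leq C\int_I(|f|+|f'|)$ on $I$. Consequently
\[
\|f^\pm-f\|_2\leq CK^{-1}(D+\|f'\|_2)\leq CK^{-1}D^{1-1/\beta}\leq D/10,
\]
if the constant in the hypothesis $\Delta\geq CK^{-\beta}$ is large enough.

For any $g$ which is constant on cells, $E\sum_ig(t_i)=m\int_0^1g$. Let
$\Sigma_1=\sum_i\langle b_i^-,b_i^+\rangle$. We obtain
\[
E\Sigma_1\geq\tfrac34B,\qquad E\sum_i|b_i^\pm|^2\leq CB,\qquad
E\sum_i|b_i^\pm|^4\leq C\kappa^2\|f\|_\infty^2B\leq C\gamma_1B^2.
\]
The terms of $\Sigma_1$ are independent, so its variance is at most
$C\gamma_1B^2$. Hence $P(\Sigma_1\leq5B/8)\leq C\gamma_1$.

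Next expand $\Sigma_2=\sum_i\xi_i-\Sigma_1$ by (\ref{decomposition}). The
sums of $\langle b_i^\pm,N_i^\mp\rangle$ and of $\langle N_i^-,N_i^+\rangle$
have orthogonal terms, so their second moments are at most $C(B+m)$. Every
other term contains some $e_i^\pm$, and $E\sum_i|e_i^\pm|^2\leq C$. By the
Cauchy--Schwarz inequality and $1/B\leq\gamma_2\leq1$,
\[
E|\Sigma_2|\leq C\sqrt{B+m}\leq CB\sqrt{\gamma_2}.
\]
Hence $P(|\Sigma_2|\geq B/8)\leq C\sqrt{\gamma_2}$.

Lastly,
\[
E\sum_i\xi_i^2\leq C\,E\sum_i(|b_i^-|^4+|b_i^+|^4+1)
\leq CB^2(\gamma_1+\gamma_2^2),
\]
so $P(\sum\xi_i^2\geq B^2/(4z^2))\leq Cz^2(\gamma_1+\gamma_2^2)$. Outside
these three events the numerator of $Z_{K,m}$ exceeds $B/2$ and its
denominator is below $B/(2z)$.
\qed

\proofof{Lemma \ref{embedding}}
We first construct a compactly supported function $\chi:\R^d\to\R$ of class
$C^{\lceil\beta\rceil}$ with $\chi(x^0_t)=t$ on $[0,1]$. By injectivity and
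uniqueness of solutions, $S_0$ does not vanish on the trajectory. Given
$t_0\in[0,1]$, let $e=S_0(x^0_{t_0})$. The function
$u(t)=\langle x^0_t,e\rangle$ is defined for all real $t$, is of class
$C^{\lceil\beta\rceil}$, and is invertible near $t_0$. By injectivity, a
small ball around $x^0_{t_0}$ is visited during $[0,1]$ only at times near
$t_0$. So $u^{-1}(\langle x,e\rangle)$ has the required property on that
ball. A finite partition of unity gives $\chi$.

Put $S_f=S_0+f\circ\chi$. Then (i) holds. Since
$\|f\circ\chi\|_{(\beta)}\leq C\|f\|_{(\beta)}\leq Ca$, we have
$S_f\in{\cal H}(\beta,L)$ for small $a$.

For (ii), let $D_\theta=\|(S_f-S_\theta)(x^f)\|_2$ and
$b=\|x^f-x^0\|_\infty$. Gronwall's inequality gives
$\|x^f-x^\theta\|_\infty\leq CD_\theta$, so
$|\theta-\theta_0|\leq C(D_\theta+b)$ by {\bf A2}. Therefore
\[
\|f\|_2\leq D_{\theta_0}+2Lb\leq D_\theta+L'|\theta-\theta_0|+2Lb
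\leq C(D_\theta+b),
\]
and we take the infimum over $\theta$.

For (iii), both laws are those of processes with bounded drifts and noise
$\ve W$. Since $f\circ\chi(\bar x_t)=f(t)=0$ for $t\geq a$, Girsanov's
theorem shows that ${\rm KL}(P_{S_f},Q_y)$ equals
\[
\frac1{2\ve^2}E_{S_f}\Bigl\{\int_0^a|S_f(X_t)-S_f(\bar x_t)|^2dt
+\int_a^1|f\circ\chi(X_t)-f\circ\chi(\bar x_t)|^2dt\Bigr\}.
\]
We have $E_{S_f}\|X-\bar x\|_\infty^2\leq C\ve^2$, so this is at most
$C(a+a^2)$. Pinsker's inequality concludes.
\qed

\proofof{Lemma \ref{information}}
When the scheme has finished we reveal more data, which can only increase
the divergence. In every gap whose interior contains an endpoint of a cell
of ${\cal I}_j$, we observe $Y$ at such an endpoint closest to the middle of
the gap. Call the intervals of the refined division {\em pieces}. Each piece
$A$ either lies in one cell or has an end at a cell endpoint. Since
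$\int\psi_I=0$,
\begin{equation}\label{one cell}
\int_A\psi_I\neq0\quad\mbox{for at most one }I\in{\cal I}_j.
\end{equation}

Let ${\cal D}$ denote the enlarged data, including $U$. Under
${\mathbb P}_0$ and given ${\cal D}$, the path $Y$ consists of independent
Brownian bridges between the observed points. This follows by induction on
the observations, because each time is a function of the preceding data.
Let $Y_I=\int\psi_IdY$, and let $\Pi$ be the orthogonal projection of
$L^2[0,a]$ onto the functions which are constant on pieces. Given ${\cal D}$,
the vector $(Y_I)$ is Gaussian with some mean $(\widehat Y_I)$ and with
covariances $1_{\{I=I'\}}-\langle\Pi\psi_I,\Pi\psi_{I'}\rangle$. By
(\ref{one cell}) this matrix is diagonal. Its entries are $1-V_I$, where
\[
V_I=\sum_A\frac1{|A|}\Bigl(\int_A\psi_I\Bigr)^2\leq1.
\]
For given signs, the likelihood ratio of the whole path is
$\prod_I\exp(\mu\omega_IY_I-\mu^2/2)$. That of ${\cal D}$ is its conditional
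expectation, namely $\prod_I\exp(\mu\omega_I\widehat Y_I-\mu^2V_I/2)$.
Averaging over the signs, we get
\[
{\rm KL}({\mathbb P}_0,{\mathbb P}_j)\leq
\sum_I{\mathbb E}_0\{\mu^2V_I/2-\log\cosh(\mu\widehat Y_I)\}.
\]

Unconditionally $Y_I$ is standard normal. Computing its second and fourth
moments by conditioning on ${\cal D}$ gives
\[
{\mathbb E}_0\widehat Y_I^2={\mathbb E}_0V_I,\qquad
{\mathbb E}_0\widehat Y_I^4
=6{\mathbb E}_0(\widehat Y_I^2V_I)-3{\mathbb E}_0V_I^2.
\]
By the Cauchy--Schwarz inequality, the second identity implies
${\mathbb E}_0\widehat Y_I^4\leq36{\mathbb E}_0V_I^2$. Since
$\log\cosh x\geq x^2/2-x^4/12$, the terms of order $\mu^2$ cancel, and
\[
{\rm KL}({\mathbb P}_0,{\mathbb P}_j)\leq3\mu^4\,{\mathbb E}_0\sum_IV_I^2.
\]

Write $V_I=V_I'+V_I''$, where $V_I'$ collects the pieces of gaps shorter
than $2\ell$. A piece $A$ contributes at most $C|A|/\ell$, and to one cell
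only. Hence
\[
\sum_I(V_I')^2\leq\sum_IV_I'\leq C\sum_{g_k<2\ell}g_k/\ell.
\]
A gap of length $g\geq2\ell$ yields two pieces, of length at least
$g/4\geq\ell/2$. Each contributes at most $C\ell/g$, again to one cell only,
and at most four such pieces meet a given cell. Hence
$\sum_I(V_I'')^2\leq C\sum_{g_k\geq2\ell}(\ell/g_k)^2$.
\qed

\proofof{Theorem \ref{lower}}
We choose a small $a$, then a small $c>0$ depending on $a$, and then let
$\ve\to0$. Constants $C$ do not depend on $a$ or $c$. For any scheme, the
sum of the two errors is at least one minus the total variation distance
between the null law of the data and any mixture of alternative laws.

\vskip 5pt\par\noindent
{\it Step 1: alternatives hidden between the observations.}
Divide $[0,a]$ into cells of a common length $\ell\to0$, and select $p\geq1$
of them. Put
\[
w=c\ell^{\beta+1/2}\sum_{I\ {\rm selected}}\psi_I,\qquad
f(t)=-\frac{w(t)}{1+w(t)}S_0(x^0_t).
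\]
For small $c$ we have $|w|\leq1/2$, $\|f\|_{(\beta)}\leq Cc\leq a$ and
$\|f\|_2\geq c\sqrt p\,\ell^{\beta+1/2}/C$. By Lemma \ref{embedding}(i),
$S_f(x^0_s)=S_0(x^0_s)/(1+w(s))$. So $x^f_t=x^0_{s(t)}$, where $s(\cdot)$ is
the inverse of $s\mapsto s+\int_0^sw$. It follows that $x^f=x^0$ outside the
interiors of the selected cells, and that
$\|x^f-x^0\|_\infty\leq Cc\ell^{\beta+1}$. For small $\ell$, Lemma
\ref{embedding}(ii) gives
\[
\Delta(S_f)\geq c\sqrt p\,\ell^{\beta+1/2}/C.
\]

Apply Lemma \ref{embedding}(iii) with $\bar x=y=x^f$, and also with $f=0$.
At a cost $C\sqrt a$ we may replace $P_{S_f}$ and $P_{S_0}$ by $Q_{x^f}$ and
$Q_{x^0}$. Realize these two laws with the same $W$, and use the same $U$.
The two paths agree outside the interiors of the selected cells. So the data
agree unless the scheme, run on the null path, enters one of these
interiors.

For a fixed scheme take $2n$ cells, and select $n$ whose interiors contain
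no observation time. The distance is then at most $C\sqrt a$, and
$\Delta(S_f)$ is at least a constant times $n^{-\beta}$. For a sequential
scheme take $\lceil n/a\rceil$ cells. One of them is entered with
$Q_{x^0}$-probability at most $a$, and we select it alone. The distance is
at most $C\sqrt a+a$, and $\Delta(S_f)$ is at least a constant times
$n^{-\beta-1/2}$.

\vskip 5pt\par\noindent
{\it Step 2: alternatives hidden in the noise.}
Given $\rho\to0$, choose $j$ such that $\ell=a2^{-j}$ lies in
$(\rho^{1/\beta}/2,\rho^{1/\beta}]$. With ${\bf e}$ the first coordinate
vector, put
\begin{equation}\label{prior}
\mu=\frac{c\ell^{\beta+1/2}}\ve,\qquad
f=\ve\mu\sum_{I\in{\cal I}_j}\omega_I\psi_I\,{\bf e},
\end{equation}
and suppose that $\mu\leq1$. Then $\|f\|_{(\beta)}\leq Cc\leq a$ and
$\|f\|_2=c\sqrt a\,\ell^\beta$. By Lemma \ref{embedding}(i) and Gronwall's
inequality, for small $\ell$,
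\[
\|x^f-x^0\|_\infty\leq C\sup_t\Bigl|\int_0^tf\Bigr|
\leq Cc\ell^{\beta+1}=C\ve\mu\sqrt\ell\leq\ve.
\]
So Lemma \ref{embedding}(ii) gives $\Delta(S_f)\geq c\sqrt a\,\rho/C$ for
all signs, and (iii) applies with $\bar x=x^0$ and $y_t=x^0_t+\int_0^tf$.

Under $Q_y$, with random signs, the first coordinate $Y$ of $(X-x^0)/\ve$ on
$[0,a]$ is the process of Lemma \ref{information}. Absorb into $U$ the other
coordinates of $W$ and the increments of $W$ after time $a$. Then $X_\tau$
is a function of $\tau$, $U$ and $Y_{\tau\wedge a}$, and this function is
the same under both hypotheses. The scheme is thus reproduced by observing
$Y$ at $a,\tau_1\wedge a,\ldots,\tau_n\wedge a$. By Lemma \ref{information}
and Pinsker's inequality, the total variation distance is at most
\begin{equation}\label{TV}
C\sqrt a+C\Bigl\{\mu^4\,{\mathbb E}_0\sum_kH(g_k/\ell)\Bigr\}^{1/2}.
\end{equation}

Since $H(u)\leq\min\{1,u\}$, the sum is at most $\min\{n+1,1/\ell\}$. Let
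$\rho$ be either of the first two terms in (\ref{rate}). Then
\[
\mu^4\min\{n,1/\ell\}=c^4\ve^{-4}\min\{n\ell^{4\beta+2},\ell^{4\beta+1}\}
\leq c^4.
\]
So $\mu\leq1$, and (\ref{TV}) is at most $C(\sqrt a+c^2)$. Together with
Step 1, this proves (a) and (b).

\vskip 5pt\par\noindent
{\it Step 3: uniform times.}
Let $\rho$ be as in (c). If $\rho\leq n^{-2\beta}$, then
$\rho\leq n^{-\beta-1/2}$ and (a) applies. Otherwise
$\mu^4\leq c^4/(n^2\rho^{1/\beta})\leq1$, and we use Step 2. Counting pairs
of points shows that, for large $n$, the expected number of gaps of length
at most $u$ is at most $Cn^2u$. Since
\[
H(g/\ell)\leq\int_\ell^\infty1_{\{g\leq u\}}\,2\ell^2u^{-3}du,
\]
the expression in braces in (\ref{TV}) is at most
$C\mu^4n^2\ell\leq Cc^4$.
\qed

\proofof{Theorem \ref{adaptive upper}}
For large $n$, all the schemes used have $m\geq\log^2n$. By (\ref{tail}),
under $H_0$,
\[
P(Z_{K,m}>8\sqrt k)\leq e^{-2k}+C\log^{-2}n\qquad(k\geq1).
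\]
So the size of the randomized procedure is at most $CJ\log^{-2}n\to0$. The
same bound holds for the probability that some $K$ passes the last
sequential stage. A value $K$ is active at stage $k\geq2$ only if it passed
stage $k-1$. Without the limit of $n$ observations, the expected number of
observations under $H_0$ would therefore be at most
\[
q+\frac{\alpha n}{50}\sum_{k\leq\lceil\log\log n\rceil}
k^6\{e^{-2(k-1)}+C\log^{-2}n\}\leq(\alpha+o(1))n,
\]
because $\sum_{k\geq1}k^6e^{-2(k-1)}<50$. Markov's inequality completes the
bound on the size. No independence between stages has been used.

For the power, let $r=\tilde r_\beta$ and
$K=\lfloor r^{-1/\beta}\rfloor_2$. We have $r\geq n^{-\beta-1/2}$, and $r$
is bounded by a negative power of $n$. So $K\in{\cal K}$ for small $\ve$.
The number $w=\max\{K^{-1}\log\log n,\ \lambda_n/n\}$ satisfies
\[
w\leq Cr^{2/(2\beta+1)},\qquad \ve^2K\sqrt w\leq Cr^2.
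\]
Let $\Delta(S)\geq Mr$ with $M$ large. By Lemma \ref{power},
\begin{equation}\label{stage}
z^2/m\leq uw\quad\Longrightarrow\quad
P(Z_{K,m}\leq z)\leq CM^{-2/(2\beta+1)}(u+u^{1/4}).
\end{equation}
For the randomized procedure this applies with $u=C$.

For the sequential procedure, constants may depend on $\alpha$. A stage $k$
with $m<K$ satisfies (\ref{stage}) with $u=Ck^{-5}$, and these bounds are
summable over $k$. All stages with $m=K$ compute the same statistic. Failure
at any of them implies $Z_{K,K}\leq8\lceil\log\log n\rceil^{1/2}$, to which
(\ref{stage}) applies with $u=C$. So $K$ is discarded with probability at
most $CM^{-2/(2\beta+1)}$. If it is not discarded, the procedure rejects.
\qed

\proofof{Theorem \ref{adaptive lower}}
Let ${\cal J}$ be the set of $j$ such that $\ell_j=a2^{-j}$ equals
$\rho_{i,\beta}^{1/\beta}$ for some $\beta=\beta(j)\in[\beta_1,\beta_2]$.
For small $\ve$ we have $|{\cal J}|\asymp\log n$, with constants independent
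of $a$. For $j\in{\cal J}$ take the alternatives (\ref{prior}) with
$\beta=\beta(j)$. Their amplitudes $\mu_j$ satisfy
\[
\mu_j^4=c^4\ell_j\log\log n\quad(i=1),\qquad
\mu_j^4=\mu^4=c^4\lambda_n/n\quad(i=2),
\]
and so tend to zero uniformly. By Step 2 above, these alternatives lie in
the union in the theorem for some $c_*>0$. Up to $C\sqrt a$, it remains to
bound the distance between ${\mathbb P}_0$ and a mixture of the
${\mathbb P}_j$.

\vskip 5pt\par\noindent
{\it The case $i=1$.} We follow \cite{Sp} and reveal all of $Y$. The
likelihood ratios $L_j$ are independent under ${\mathbb P}_0$, and
${\mathbb E}_0L_j^2=(\cosh\mu_j^2)^{2^j}\leq(\log n)^{c^4}$. The
$\chi^2$-divergence of the uniform mixture is at most
$(\log n)^{c^4}/|{\cal J}|\to0$.

\vskip 5pt\par\noindent
{\it The case $i=2$, sequential schemes.} For every $g>0$ we have
$\sum_jH(g/\ell_j)\leq4$. The null law of the gaps does not depend on $j$.
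By Lemma \ref{information}, some $j\in{\cal J}$ therefore satisfies
\[
{\rm KL}({\mathbb P}_0,{\mathbb P}_j)\leq C\mu^4n/|{\cal J}|\leq Cc^4.
\]

\par\noindent
{\it The case $i=2$, randomized schemes.} Condition on $U$, so that the
times are fixed. Let $\Pi$ be the projection onto the functions which are
constant on gaps. Its rank is at most $n+1\leq2n$. Consider the matrix
$\Lambda=(\langle\Pi\psi_I,\psi_{I'}\rangle)$ indexed by the cells of all
levels in ${\cal J}$, with blocks $\Lambda_{jk}$. By orthonormality its
eigenvalues lie in $[0,1]$ and $\tr\Lambda\leq2n$. With $\|\cdot\|_F$ the
Frobenius norm, $\Lambda^2\leq\Lambda$ gives
\[
\sum_k\|\Lambda_{jk}\|_F^2\leq\tr\Lambda_{jj}.
\]
Call $j$ good if $\tr\Lambda_{jj}\leq2n/(a|{\cal J}|)$. At most a fraction
$a$ of the levels are not good. So the uniform mixture over ${\cal J}$ is
within $a$, in total variation, of the uniform mixture over the good levels.

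Let $L_j$ now be the likelihood ratio of the data. For independent vectors
of signs $\omega$ and $\omega'$,
\[
{\mathbb E}_0L_jL_k=E\exp(\mu^2\omega^\top\Lambda_{jk}\omega')
\leq\prod_s(1-\mu^4s^2)^{-1/2}\leq\exp(\mu^4\|\Lambda_{jk}\|_F^2).
\]
Here $s$ runs over the singular values of $\Lambda_{jk}$. For the first
inequality we replaced $\omega$, and then $\omega'$, by standard Gaussian
vectors, using $\cosh x\leq e^{x^2/2}$. The second holds as $\mu^4\leq1/2$.
For $x_k\geq0$ we have $\sum_k(e^{x_k}-1)\leq\exp(\sum_kx_k)$. Hence the
$\chi^2$-divergence of the mixture over the good levels is at most
\[
\frac2{|{\cal J}|}\exp\Bigl(\frac{2\mu^4n}{a|{\cal J}|}\Bigr)
\leq C(\log n)^{Cc^4/a-1}.
\]
For small $c$ this tends to zero, uniformly in $U$.
\qed

\section*{Appendix}

We record two standard estimates in the form used above.

\begin{lemma}\label{flow}
Let $S,S'\in{\cal H}(1,L)$ and $u\in[0,1]$. Let $X$ solve (\ref{SDE}) with
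$\|\sigma\|_{(1)}\leq L'$.
\begin{itemize}
\item[(i)] The map $x\mapsto\phi^S_u(x)-x$ is Lipschitz with constant $Cu$.
\item[(ii)] With $g(s)=(S-S')(\phi^S_s(x))$,
\[
\Bigl|\phi^S_u(x)-\phi^{S'}_u(x)-\int_0^ug(s)ds\Bigr|
\leq Cu\int_0^u|g(s)|ds.
\]
\item[(iii)] For $t+u\leq1$ we have
$\sup_{s\leq u}|X_{t+s}-\phi^S_s(X_t)|=O_*(\ve\sqrt u)$ and
\[
X_{t+u}-\phi^S_u(X_t)=\ve\int_t^{t+u}\sigma(X_s)dW_s+O_*(\ve u^{3/2}).
\]
\end{itemize}
\end{lemma}

\proof
Suppose that $|D_s-F_s|\leq L\int_0^s|D_v|dv$ for $s\leq u$. By Gronwall's
inequality,
\[
\sup_{s\leq u}|D_s|\leq e^L\sup_{s\leq u}|F_s|,\qquad
|D_u-F_u|\leq Le^Lu\sup_{s\leq u}|F_s|.
\]
For (i) take $D_s=\phi^S_s(x)-\phi^S_s(y)$ and $F_s=x-y$. For (ii) take
$D_s=\phi^S_s(x)-\phi^{S'}_s(x)$ and $F_s=\int_0^sg$. For (iii) take
$D_s=X_{t+s}-\phi^S_s(X_t)$ and $F_s=\ve\int_t^{t+s}\sigma(X)dW$, and apply
the Burkholder--Davis--Gundy inequality.
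\qed

\begin{lemma}\label{interpolation}
Let $f:[0,1]\to\R^d$ satisfy $\|f\|_{(\beta)}\leq C_0$, where $\beta\geq1$.
Then, with $C$ depending also on $C_0$,
\[
\|f\|_\infty\leq C\|f\|_2^{2\beta/(2\beta+1)},\qquad
\|f'\|_2\leq C\|f\|_2^{1-1/\beta}.
\]
\end{lemma}

\proof
Divide $[0,1]$ into intervals $I$ of length $\ell$, where $1/\ell$ is an
integer. On each $I$ there is a Taylor polynomial $P$ of degree below
$\beta$ with $|f-P|\leq C\ell^\beta$ and, almost everywhere,
$|f'-P'|\leq C\ell^{\beta-1}$. By scaling and the equivalence of norms on
polynomials,
\[
\sup_I|P|\leq C\ell^{-1/2}\|P\|_{L^2(I)},\qquad
\|P'\|_{L^2(I)}\leq C\ell^{-1}\|P\|_{L^2(I)}.
\]
Hence $\|f\|_\infty\leq C(\ell^{-1/2}\|f\|_2+\ell^\beta)$ and
$\|f'\|_2\leq C(\ell^{-1}\|f\|_2+\ell^{\beta-1})$. We may assume
$0<\|f\|_2\leq C_0$. Take $\ell\asymp\|f\|_2^{2/(2\beta+1)}$ in the first
bound and $\ell\asymp\|f\|_2^{1/\beta}$ in the second.
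\qed

\begin{thebibliography}{99}

\bibitem{BA} Ben Abdeddaiem, M. (2016). On goodness-of-fit tests for
parametric hypotheses in perturbed dynamical systems using a minimum
distance estimator. arXiv:1606.05167.

\bibitem{DK} Dachian, S. and Kutoyants, Yu.A. (2008). On the goodness-of-fit
tests for some continuous time processes. Available as arXiv:0903.4642.

\bibitem{Da} Daubechies, I. (1988). Orthonormal bases of compactly supported
wavelets. {\em Comm. Pure Appl. Math.} {\bf 41}, 909--996.

\bibitem{DV} DeVore, R., Nowak, R.D., Parhi, R., Petrova, G. and Siegel,
J.W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

\bibitem{Ef} Efron, B. (1969). Student's $t$-test under symmetry conditions.
{\em J. Amer. Statist. Assoc.} {\bf 64}, 1278--1302.

\bibitem{GS} Gloter, A. and S\o rensen, M. (2009). Estimation for stochastic
differential equations with a small diffusion coefficient. {\em Stochastic
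Process. Appl.} {\bf 119}, 679--699.

\bibitem{HCN} Haupt, J., Castro, R. and Nowak, R. (2010). Distilled sensing:
adaptive sampling for sparse detection and estimation. arXiv:1001.5311.

\bibitem{IS} Ingster, Yu.I. and Suslina, I.A. (2003). {\em Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem{KU} Kawai, T. and Uchida, M. (2021). Adaptive inference for small
diffusion processes based on sampled data. arXiv:2108.01397.

\bibitem{K09} Kutoyants, Yu.A. (2009). Goodness-of-fit tests for perturbed
dynamical systems. arXiv:0903.4612.

\bibitem{K15} Kutoyants, Yu.A. (2015). On ADF goodness-of-fit tests for
perturbed dynamical systems. {\em Bernoulli} {\bf 21}, 2430--2456.

\bibitem{NN} Negri, I. and Nishiyama, Y. (2008). Goodness of fit test for
small diffusions by discrete observations. arXiv:0801.4146.

\bibitem{No} Novak, E. (1988). {\em Deterministic and Stochastic Error
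Bounds in Numerical Analysis}. Lecture Notes in Mathematics {\bf 1349},
Springer, Berlin.

\bibitem{SS} Shapiro, H.S. and Silverman, R.A. (1960). Alias-free sampling
of random noise. {\em J. Soc. Indust. Appl. Math.} {\bf 8}, 225--248.

\bibitem{Sp} Spokoiny, V.G. (1996). Adaptive hypothesis testing using
wavelets. {\em Ann. Statist.} {\bf 24}, 2477--2498.

\bibitem{Zh} Zheng, J.X. (1996). A consistent test of functional form via
nonparametric estimation techniques. {\em J. Econometrics} {\bf 75},
263--289.

\end{thebibliography}
\end{document}
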